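# Which agents can mislead an active learner? A square-root versus linear dichotomy in Nash games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external observer fits affine proxies to noisy best responses (BRs) and always queries the equilibrium of its current proxies. Existing guarantees require the fitting step to become exact in the limit. We ask what happens when it does not, namely when the observer uses one sample per iteration and a gain that never decays. For linear-quadratic games and their small nonlinear perturbations, we prove that unbiased noise of total energy $V$ causes a worst-case cumulative squared error of order either $\sqrt V$ or $V$. The linear order occurs, from some initialization, exactly when the noisy agents support a convex potential subgame. In all other cases persistent noise leaves no error floor: the time-averaged squared error vanishes at the sharp rate $K^{-1/2}$, while the proxies diverge. This covers almost every linear-quadratic game with at least three agents, none of whom controls more than half of the variables.

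## I. Introduction

An operator who sets electricity prices needs to anticipate how the users will settle. It can ask each of them how they would react to a tentative consumption profile, but it should expect imprecise answers. Some users blur their replies to protect their privacy, and few will answer the same question many times.

Fabiani and Bemporad [2] proposed to fit a proxy to each BR mapping and to query the equilibrium of the proxies. Franci, Fabiani and Bemporad [1] extended this idea to unbiased noisy replies. They require a proximal update to be solved with summable errors, and derive the convergence of the queries from that of the proxies. Their experiments, however, use a fixed batch size and inner step sizes $10^{-3t}$, so that each update is essentially one gradient step with a fixed gain. This suggests a question: *how much damage can unbiased noise do to a fixed-gain observer, and which groups of agents can do it?*

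Adaptive filtering suggests that the damage is proportional to the noise energy. Fixed-gain least-mean-squares (LMS) filters have an error floor [3], and their optimal worst-case bound is linear in that energy [4]. Convergence results for games with additive noise accordingly rely on increasing accuracy [5] or on vanishing steps [6].

In contrast, we show that the damage is usually of the order of the square root of the energy. The query rule makes the fitted slopes grow, and large slopes make the next query insensitive to noise. Related effects are known. Parameter norms grow through orthogonal increments in self-tuning control [7], and such growth lowers the effective learning rate under batch normalization [8]. The closest argument to ours is that of defensive forecasting [9], which bounds the correlation between residuals and features by the square root of the horizon (see [10] for calibration and Nash equilibria). Our Lemma 1 adapts the computations in [4], [9]. In a game, however, an agent's proxy sees only the *opponents'* decisions, so small correlations need not imply closeness to equilibrium. We determine exactly when they do.

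Our contributions are the following:

i) We prove a $\sqrt V$ versus $V$ dichotomy for every set of noisy agents, with matching upper and lower bounds. Potential subgames are the only source of linear growth (Theorem 1).

ii) We obtain the sharp rate under persistent noise, without the accuracy schedule of [1], and identify the dimensions for which it holds generically when $N\ge3$ (Theorem 2).

iii) We show that the obstruction disappears if each proxy is given the agent's own decision as a regressor, although its true coefficient is zero (§V).

*Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. Square matrices are partitioned by agents, and are *hollow* if their diagonal blocks vanish. We set $\varphi(x)=\mathrm{col}(x,1)$ and $\varphi_i(x)=\mathrm{col}(x_{-i},1)$. Positive constants $c,C$ may change between lines and never depend on $k$, $K$, $V$ or $\varepsilon$. We write $a\asymp b$ if $cb\le a\le Cb$ for all large arguments.

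## II. Problem formulation

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R^{n_i}$, $n_i\ge1$, to minimize a private cost under its constraints. Let $n=\sum_in_i$ and $n_{-i}=n-n_i$. Denote the BR mappings by $f_i(x_{-i})$ and their stack by $f$. The equilibria are the zeros of $r(x)=f(x)-x$. The observer searches a set $\mathcal X=\prod_i\mathcal X_i$.

**Standing Assumption 1** (BR mappings). The set $\mathcal X$ is either $\mathbb R^n$ or nonempty, compact and convex. The mapping $f:\mathcal X\to\mathcal X$ is single-valued and continuous, with $\|f(x)\|\le\kappa\|\varphi(x)\|$. □

A query $x^k$ receives the reply $z^k=f(x^k)+\eta^k$. Let $\mathcal F^k$ be the history preceding that reply, and let $\emptyset\ne\mathcal N\subseteq\mathcal I$ be the set of noisy agents.

**Standing Assumption 2** (Unbiased noise). Each $\eta^k$ is square integrable, $\mathbb E[\eta^k|\mathcal F^k]=0$, and $\eta_i^k=0$ for $i\notin\mathcal N$. □

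The noisy agents may thus correlate their noise and adapt it to the past.

**Standing Assumption 3** (Regular equilibrium). There is an equilibrium $x^\star\in\operatorname{int}\mathcal X$ near which $f$ is $C^2$. With $A^\star$ the (hollow) Jacobian of $f$ at $x^\star$, the matrix $L=I-A^\star$ is invertible. □

No stability or monotonicity is assumed. With $e=x-x^\star$, write
$$r(x)=-Le+\omega(x),\qquad \delta=\sup_{x\in\mathcal X\setminus\{x^\star\}}\|\omega(x)\|/\|e\|<\infty .$$
For unconstrained linear-quadratic games, $\delta=0$.

Let $d_k=\min\{1,\|x^k-x^\star\|\}$. For an observer with deterministic initialization $\theta^0$, the worst-case damage of a noise budget $V$ is
$$\mathcal E(V,\theta^0)=\sup\Big\{\sum_{k\ge0}\mathbb E\,d_k^2\ :\ \sum_{k\ge0}\mathbb E\|\eta^k\|^2\le V\Big\}.$$

**Definition 1.** The set $\mathcal N$ *supports a potential subgame* if there exist a nonzero subspace $W=\prod_iW_i$, with $W_i=\{0\}$ for $i\notin\mathcal N$, and a positive definite quadratic form $\Phi$ on $W$, such that
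$$(A^\star w)_i=\operatorname*{argmin}_{y\in W_i}\Phi(y,w_{-i})\qquad\text{for all }w\in W,\ i\in\mathcal I.\quad\square$$

In words, $x^\star+W$ is closed under the linearized BRs, and on it the agents behave as if they shared one strictly convex cost. This is a quadratic version of a best-response potential [11]. For two scalar agents, both noisy, the condition reads $0\le A^\star_{12}A^\star_{21}<1$.

## III. Active learning with a fixed gain

The proxy of agent $i$ is $\operatorname{proj}_{\mathcal X_i}(\Lambda_i\varphi_i(x))$. We collect the $\Lambda_i$ in $\theta=[A\ \ b]$, so that $(\theta\varphi)_i=\Lambda_i\varphi_i$. The parameter space is $\Theta=\{[A\ \ b]:A\text{ hollow}\}$.

**Standing Assumption 4** (Gain). The function $\gamma$ is $C^1$ and satisfies $0<\underline\gamma\le\gamma(x)\|\varphi(x)\|^2<1$ on $\mathcal X$. □

---
**Algorithm 1.** Choose $\theta^0\in\Theta$. For $k=0,1,\dots$:

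- Compute a solution $x^k$ of $x=\operatorname{proj}_{\mathcal X}(\theta^k\varphi(x))$.
- Collect one reply $z^k=f(x^k)+\eta^k$.
- For all $i\in\mathcal I$, set $\Lambda_i^{k+1}=\Lambda_i^k+\gamma(x^k)(z_i^k-x_i^k)\varphi_i(x^k)^\top$.
---

In the first step we take $(I-A^k)^{-1}b^k$ whenever it is defined and lies in $\mathcal X$, and otherwise any measurably chosen solution. Let $v^k=\theta^k\varphi(x^k)-x^k$. By Brouwer's theorem, a solution can fail to exist only if $\mathcal X=\mathbb R^n$ and $I-A^k$ is singular. We then take $x^k$ so far along the kernel of $I-A^k$ that $\|v^k\|\le2^{-k}\|\varphi(x^k)\|$.

**Remark 1.** Algorithm 1 is the scheme of [1, Remark 1] with one sample, one inner step, and no projection of the parameters onto a compact set.

- For compact $\mathcal X$, the gain may be a small constant. The affine proxies of [1] are then saturated, and the loss is the convex function $\frac12\|z_i-\Lambda_i\varphi_i\|^2-\frac12\operatorname{dist}(\Lambda_i\varphi_i,\mathcal X_i)^2$.
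- For $\mathcal X=\mathbb R^n$, one may take $\gamma=1/(\mu+\|\varphi\|^2)$ with $\mu>0$. This gives the exact proximal step for the sampled squared loss, with proximal weight $\mu+\|x_i^k\|^2$. □

## IV. Convergence analysis

We abbreviate $\gamma_k=\gamma(x^k)$, $r^k=r(x^k)$, and so on. The assumptions imply
$$c\,d_k^2\le\gamma_k\|e^k\|^2\le Cd_k^2,\qquad\gamma_k\|\varphi^k\|(\|e^k\|+\|r^k\|)\le Cd_k.\tag{1}$$

**Lemma 1.** For every $\bar\theta\in\Theta$, $i\in\mathcal I$ and $K\ge1$,
$$\begin{aligned}\mathbb E\|\Lambda_i^K-\bar\Lambda_i\|^2+\mathbb E\sum_{k<K}\gamma_k\|\bar\Lambda_i\varphi_i^k-x_i^k\|^2&\le\|\Lambda_i^0-\bar\Lambda_i\|^2+4(\kappa+1)\\&\quad+\mathbb E\sum_{k<K}\big(\gamma_k\|\bar\Lambda_i\varphi_i^k-f_i(x^k_{-i})\|^2+\|\eta_i^k\|^2\big).\end{aligned}\tag{2}$$
In particular, $\mathbb E\|\theta^K\|^2\le CK$ if $\sup_k\mathbb E\|\eta^k\|^2<\infty$. Moreover, for every hollow $B$,
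$$\mathbb E\sum_{k<K}\gamma_k(r^k)^\top Be^k=\mathbb E\big\langle\theta^K-\theta^0,[B\ \ {-Bx^\star}]\big\rangle.\quad\square\tag{3}$$

*Proof.* Put $s=\bar\Lambda_i\varphi_i^k-x_i^k$, so that $(\Lambda_i^k-\bar\Lambda_i)\varphi_i^k=v_i^k-s$. Since $\gamma_k\le\gamma_k\|\varphi_i^k\|^2\le1$, the conditional mean increment of $\|\Lambda_i^k-\bar\Lambda_i\|^2$ is at most
$$2\gamma_k(r_i^k)^\top v_i^k+\gamma_k\big(\|r_i^k-s\|^2-\|s\|^2\big)+\mathbb E[\|\eta_i^k\|^2|\mathcal F^k].$$
If $x^k$ solves the first step, then $v_i^k$ is normal to $\mathcal X_i$ at $x_i^k$. As $f_i$ takes values in $\mathcal X_i$, the first term is then nonpositive. Otherwise it is at most $2(\kappa+1)2^{-k}$. Summing gives (2), and $\bar\theta=0$ gives the growth bound. Finally,
$$\langle\theta^{k+1}-\theta^k,[B\ \ {-Bx^\star}]\rangle=\gamma_k(r^k+\eta^k)^\top Be^k,$$
which yields (3). ∎

Identity (3) controls the error whenever its left-hand side can be made positive definite. The next result decides when this is possible.

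**Lemma 2.** The following are equivalent:

(a) $\mathcal N$ supports a potential subgame.

(b) There is $S\succeq0$, $S\ne0$, such that $D=LS$ is block diagonal, with $D_i=0$ for $i\notin\mathcal N$.

(c) There are no hollow $B$ and $\lambda\ge0$ such that
$$-(Le)^\top Be+\lambda\sum_{i\notin\mathcal N}\|(Le)_i\|^2\ge\|e\|^2\qquad\text{for all }e\in\mathbb R^n.\tag{4}$$

In (b), the matrices $S$, $D$ and $LD$ are symmetric positive semidefinite with a common range $W$, and $LW=W$. □

*Proof.* Suppose $S\succeq0$ and $D=LS$ is block diagonal. The diagonal blocks of $LSL^\top=DL^\top$ are the $D_i$. Hence $D\succeq0$ and, by symmetry, $LD=DL^\top\succeq0$. With $W=\operatorname{range}D$, we get $LW=\operatorname{range}(DL^\top)=W$ and $\operatorname{range}S=L^{-1}W=W$. This proves the last claim.

(b)⇔(c). As $B$ and $\lambda\in\mathbb R$ vary, the left-hand sides of (4) form a linear space of quadratic forms. By separation, exactly one of two cases occurs. In the first, this space contains a positive definite form, which gives (4) after scaling and increasing $\lambda$. In the second, it is orthogonal to some nonzero $S\succeq0$. Orthogonality means that $\langle LS,B\rangle=0$ for all hollow $B$ and $\sum_{i\notin\mathcal N}\operatorname{tr}(LSL^\top)_{ii}=0$. By the first paragraph, this is (b).

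(a)⇔(b). Write $\Phi(w)=\frac12w^\top Pw$ on $W$, and let $P_{\rm d}$ be the block diagonal part of $P$. Definition 1 says that $LW\subseteq W$ and $L|_W=P_{\rm d}^{-1}P$. Given (a), take $S=P^{-1}$ on $W$ and $S=0$ on $W^\perp$. Given (b), take $P=D^{-1}L=D^{-1}(LD)D^{-1}$ on $W$. This is positive definite, and $P_{\rm d}=D^{-1}$. ∎

For $S\succ0$, condition (b) says that the linearized BRs are the conditional means of a Gaussian law with covariance $S$. This is Besag's compatibility condition for conditional autoregressions [12]. Fluctuations of that shape exert no average force on the fitted slopes.

**Proposition 1.** There is $\delta_0>0$, depending only on $A^\star$ and $\mathcal N$, such that $\delta\le\delta_0$ implies $\mathcal E(V,\theta^0)\le C(1+V)$. If in addition $\mathcal N$ supports no potential subgame, then $\mathcal E(V,\theta^0)\le C(1+\sqrt V)$. □

*Proof.* Let $Z=\mathbb E\sum_{k<K}\gamma_k\|e^k\|^2$, which is finite by (1). Apply (2) with $\bar\theta=[A^\star\ \ Lx^\star]$, for which $\bar\theta\varphi-x=-Le$ and $f-\bar\theta\varphi=\omega$. Summing over all agents, and then over the truthful ones only, gives
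$$\mathbb E\|\theta^K-\bar\theta\|^2+\mathbb E\sum_{k<K}\gamma_k\|Le^k\|^2\le C+\delta^2Z+V,\tag{5}$$
$$\mathbb E\sum_{k<K}\gamma_k\sum_{i\notin\mathcal N}\|(Le^k)_i\|^2\le C+\delta^2Z.\tag{6}$$
If $\delta_0$ is below the least singular value of $L$, then (5) yields $Z\le C(1+V)$.

In the absence of a potential subgame, take $B,\lambda$ satisfying (4), and require also $\delta_0\|B\|+\lambda\delta_0^2\le\frac12$. By (4) and (6), the left-hand side of (3) is at least $Z/2-C$. By (5), its right-hand side is at most $C(1+\sqrt Z+\sqrt V)$. Hence $Z\le C(1+\sqrt V)$. Use (1) and let $K\to\infty$. ∎

For the lower bounds we follow the proxies' error at the equilibrium, $u^k=\theta^k\varphi(x^\star)-x^\star$. It satisfies
$$u^k=(I-A^k)e^k+v^k,\qquad u^{k+1}=u^k+G(x^k)(r^k+\eta^k),\tag{7}$$
where $G(x)$ is block diagonal with blocks $\gamma(x)\varphi_i(x)^\top\varphi_i(x^\star)I$. The matrix $G=G(x^\star)$ has blocks $g_iI$ with $0<g_i<1$. Set
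$$\bar d_K^{\,2}=\frac1K\sum_{k<K}\mathbb E\,d_k^2,\qquad\rho_K^2=\max_{k<K}\mathbb E(1+\|\theta^k\|)^2 .$$
Under persistent noise, accurate queries turn out to require large proxies.

**Proposition 2.** If the noise is i.i.d. and not a.s. zero, then for all large $K$,
$$\bar d_K^{\,2}\ge c/\rho_K,\qquad\text{and hence}\qquad\bar d_K^{\,2}\ge c/\sqrt K.\quad\square$$

*Proof.* We first note that
$$\|u^k\|\le C(1+\|\theta^k\|)d_k+C2^{-k}.$$
On a small ball around $x^\star$ contained in $\operatorname{int}\mathcal X$, this follows from (7), since there $\|v^k\|\le C2^{-k}$. Outside the ball, $d_k\ge c$ and the definition of $u^k$ suffices.

Next, $\|G(x^k)r^k\|\le Cd_k$ by (1). Also $\|G(x^k)-G\|\le Cd_k$, because $G(\cdot)$ is bounded and $C^1$. Summing (7) over $m$ steps thus gives
$$\Big\|G\sum_{j=k}^{k+m-1}\eta^j\Big\|\le\|u^k\|+\|u^{k+m}\|+C\sum_{j=k}^{k+m-1}d_j(1+\|\eta^j\|).$$
The left-hand side has positive mean for each $m$, so by the central limit theorem its mean is at least $c\sqrt m$. For $m\le K/2$, take expectations and average over $0\le k<K-m$. The Cauchy–Schwarz inequality gives
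$$c\sqrt m\le C(\rho_K+m)\bar d_K+C/K.$$
By Lemma 1, $\rho_K\le C\sqrt K$. We may therefore choose $m=\lceil\rho_K\rceil$ for large $K$, and both claims follow. ∎

We now show that a potential subgame lets the agents keep the queries moving while the slopes stay almost still.

**Proposition 3.** If $\mathcal N$ supports a potential subgame, there is $\theta^0\in\Theta$, with first query $x^0=x^\star$, such that $\mathcal E(V,\theta^0)\ge cV$ for all $V>0$. Bounded noise, independent across agents and iterations, suffices. □

*Proof. Step 1: initialization and noise covariance.* Take $S,D,W$ from Lemma 2, and let $P_W$ be the orthogonal projector onto $W$, which is block diagonal. Define
$$A^0=A^\star-(I-\tfrac12G)A^\star P_W,\qquad M=I-A^0,\qquad\theta^0=[A^0\ \ Mx^\star],\qquad R=(2G^{-1}-I)D.$$
Then $A^0$ is hollow, and $R\succeq0$ is block diagonal with range $W$. The matrices $G$, $L$ and $M$ leave $W$ invariant, and $M=I-\frac12GA^\star$ on $W$. Using $GD=DG$ and $A^\star D=D-LD$, we obtain
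$$2MDG=2GD-GA^\star DG=GRG+G(LD)G.\tag{8}$$
The right-hand side is symmetric and positive definite on $W$, so $MW=W$. On $\mathbb R^n/W$, the matrices $M$ and $L$ induce the same invertible map. Hence $M$ is invertible.

Put $F=I-GLM^{-1}$ and $U=MSM^\top$. By $LS=D$ and (8),
$$U-FUF^\top=GDM^\top+MDG-G(LD)G=GRG.\tag{9}$$
Both $U$ and $GRG$ have range $W$, and $FW\subseteq W$. Thus (9) shows that $F|_W$ has spectral radius below one. On $\mathbb R^n/W$, $F$ acts as $I-G$. Therefore $F$ itself has spectral radius below one.

*Step 2: local dynamics.* Let $\xi^k=R^{1/2}\zeta^k$, where all entries of all $\zeta^k$ are independent fair signs. Set $t=V/\operatorname{tr}R$ and $K=\lfloor t/\varepsilon^2\rfloor$. Use $\eta^k=\varepsilon\xi^k$ for $k<K$, and no noise afterwards. This noise is supported on $\mathcal N$ and has energy at most $V$.

Let $\Pi$ be the orthogonal projector from $\mathbb R^{n\times(n+1)}$ onto $\{\theta\in\Theta:\theta\varphi(x^\star)=0\}$, and put $\psi=\Pi(\theta-\theta^0)$. Then $(u,\psi)$ are affine coordinates on $\Theta$ centered at $\theta^0$. Since $\Pi(y\varphi(x^\star)^\top)=0$ for every $y$,
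$$\psi^{k+1}-\psi^k=\gamma_k\Pi\big[(r^k+\eta^k)(e^k)^\top\ \ 0\big].$$
When $a_k=\|u^k\|+\|\psi^k\|$ is small, the query rule gives
$$e^k=(I-A^k)^{-1}u^k=M^{-1}u^k+O(\|u^k\|a_k),$$
and $r^k=-Le^k+O(\|e^k\|^2)$. Consequently,
$$u^{k+1}=Fu^k+\varepsilon G\xi^k+O\big((\|u^k\|+\varepsilon)a_k\big),\tag{10}$$
$$\psi^{k+1}=\psi^k+h(u^k,\varepsilon\xi^k)+O\big((\|u^k\|+\varepsilon)^2a_k\big),\tag{11}$$
with deterministic constants. Here $h$ is the homogeneous quadratic map
$$h(u,\xi)=\gamma(x^\star)\,\Pi\big[(\xi-LM^{-1}u)(M^{-1}u)^\top\ \ 0\big].$$

*Step 3: the drift of $\psi$ averages to zero.* Let $w^0=0$ and $w^{k+1}=Fw^k+G\xi^k$. This process is uniformly bounded and does not depend on $\varepsilon$. It approaches its stationary version exponentially fast, and by (9) the stationary covariance is $U$. By the ergodic theorem, almost surely,
$$\frac1k\sum_{j<k}\|M^{-1}w^j\|^2\to\operatorname{tr}S,\qquad\frac1k\sum_{j<k}h(w^j,\xi^j)\to-\gamma(x^\star)\Pi[LS\ \ 0]=0.$$
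The last equality holds because $LS$ is block diagonal. Hence, almost surely as $\varepsilon\to0$,
$$\Delta_\varepsilon:=\varepsilon^2\max_{k\le K}\Big\|\sum_{j<k}h(w^j,\xi^j)\Big\|\to0 .$$

*Step 4: comparison.* Choose a norm $|\cdot|$ and $\beta>0$ with $|Fu|\le(1-2\beta)|u|$. Let $p_k=\max_{j\le k}\|\psi^j\|$ and $\tau=\inf\{k:p_k>s\}$. If the constant $s>0$ is small enough, (10) gives
$$|u^{k+1}|\le(1-\beta)|u^k|+C\varepsilon$$
whenever $k<\tau$ and $\|u^k\|\le s$. For small $\varepsilon$, induction yields $\|u^k\|\le C\varepsilon\le s$ for all $k<\tau$. Subtracting the recursion for $\varepsilon w^k$ from (10) then gives
$$\|u^k-\varepsilon w^k\|\le C\varepsilon(\varepsilon+p_k),\qquad k<\tau.$$
Substituting into (11),
$$p_k\le\Delta_\varepsilon+C\varepsilon^2\sum_{j<k}(\varepsilon+p_j),\qquad k\le\min\{\tau,K\}.$$
By Gronwall's inequality, $p_{\min\{\tau,K\}}\le(\Delta_\varepsilon+Ct\varepsilon)\exp(Ct)\to0$. So, almost surely, $\tau>K$ for small $\varepsilon$, and $e^k=\varepsilon M^{-1}w^k+o(\varepsilon)$ uniformly in $k<K$. It follows that $\sum_{k<K}d_k^2\to t\operatorname{tr}S$ almost surely. Fatou's lemma gives $\mathcal E(V,\theta^0)\ge V\operatorname{tr}S/\operatorname{tr}R$. ∎

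We can now answer the question posed in §I.

**Theorem 1.** Let $\delta\le\delta_0$, as is the case for every affine $f$.

(i) If $\mathcal N$ supports no potential subgame, then $\mathcal E(V,\theta^0)\asymp\sqrt V$ for every $\theta^0$.

(ii) If $\mathcal N$ supports a potential subgame, then $\mathcal E(V,\theta^0)\asymp V$ for some $\theta^0$. □

*Proof.* Proposition 1 gives both upper bounds, and Proposition 3 gives the lower bound in (ii). For the one in (i), let a noisy agent add independent fair signs to one coordinate for $\lfloor V\rfloor$ iterations, and apply Proposition 2. ∎

Thus the obstruction is a convex potential, the very structure that makes sequential BR dynamics converge. Cycling or unstable BRs are not in themselves an obstacle. We next turn to noise that never fades.

**Theorem 2.**

(i) In case (i) of Theorem 1, suppose $\sup_k\mathbb E\|\eta^k\|^2<\infty$. Then $\bar d_K^{\,2}=O(K^{-1/2})$ and, almost surely,
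$$\frac1K\sum_{k<K}d_k^2=O(K^{-1/2}\log^2K).$$
For nonzero i.i.d. noise, $\bar d_K^{\,2}\asymp K^{-1/2}$ and $\rho_K\asymp\sqrt K$.

(ii) If $N\ge3$ and $n_i\le n_{-i}$ for all $i$, then for Lebesgue-almost every hollow $A^\star$, no set of agents supports a potential subgame.

(iii) If $n_i>n_{-i}$ for some $i$, $\mathcal X=\mathbb R^n$, and the noise is i.i.d. with $\operatorname{Cov}(\eta_i^k)\succ0$, then $\liminf_K\bar d_K>0$ for every game and every $\theta^0$. □

*Proof.* (i) The first $K$ queries do not depend on later noise, so Proposition 1 applies with $V=CK$. The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma along $K=2^j$. Proposition 2 and Lemma 1 give the last sentence.

(ii) First consider invariant subspaces $W=\prod_iW_i$ other than $\{0\}$ and $\mathbb R^n$. Fix $m_i=\dim W_i$ and $q_i=n_i-m_i$, with sums $m,q>0$. Such subspaces form a manifold of dimension $\sum_im_iq_i$. For each of them, $A^\star W\subseteq W$ imposes $mq-\sum_im_iq_i$ independent linear conditions on a hollow matrix. The matrices admitting such a subspace therefore form a null set, provided that
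$$\sum_i\alpha_i\beta_i<\tfrac12,\qquad\alpha_i=m_i/m,\quad\beta_i=q_i/q.$$
This is clear if all $\alpha_i<\frac12$. Otherwise, say $\alpha_1\ge\frac12$. Then $n_1\le n/2$ forces $\beta_1\le\frac12$, strictly if $\alpha_1>\frac12$. Thus
$$\sum_i\alpha_i\beta_i\le\alpha_1\beta_1+(1-\alpha_1)(1-\beta_1)=\tfrac12+2(\alpha_1-\tfrac12)(\beta_1-\tfrac12)\le\tfrac12 .$$
Equality throughout would require $\alpha_1=\frac12$, with the remaining positive masses of $\alpha$ and $\beta$ on one common agent. This contradicts $N\ge3$.

If instead $W=\mathbb R^n$ carries a potential, Lemma 2 gives $A^\star_{ij}D_j=D_i(A^\star_{ji})^\top$ with $D\succ0$. Hence
$$\operatorname{tr}(A^\star_{12}A^\star_{23}A^\star_{31})=\operatorname{tr}(A^\star_{13}A^\star_{32}A^\star_{21}),$$
a nontrivial polynomial equation, whose solutions form a null set.

(iii) Let $Y^k=\Lambda_i^k-[0\ \ x_i^\star]$ and $\Gamma^k=Y^k(Y^k)^\top$, so that $Y^k\varphi_i^k=e_i^k+v_i^k$. The slope block of $Y^k$ has more rows than columns, so it has a unit left null vector $p$. Then $\|p^\top Y^k\|=|p^\top(e_i^k+v_i^k)|$, and therefore
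$$\lambda_{\min}(\Gamma^k)\le C\qquad\text{whenever }d_k<1.\tag{12}$$
With $y=r_i^k+\eta_i^k$, the update gives
$$\Gamma^{k+1}-\Gamma^k=\gamma_k\big[(e_i^k+v_i^k)y^\top+y(e_i^k+v_i^k)^\top\big]+\gamma_k^2\|\varphi_i^k\|^2yy^\top .$$
By (1) and the smoothness of $\gamma$, this differs from $\gamma(x^\star)g_i\,\eta_i^k(\eta_i^k)^\top$ by at most $C(d_k+2^{-k})(1+\|\eta^k\|^2)$. Note that $\eta^k$ is independent of $d_k$.

Suppose $\bar d_K\to0$ along a subsequence. Choose $k\in[K/2,K)$ with $\mathbb E\,d_k^2\le3\bar d_K^{\,2}$. Since $\frac1k\sum_{j<k}\mathbb E\,d_j\le2\bar d_K$, the law of large numbers gives
$$\Gamma^k/k\to\gamma(x^\star)g_i\operatorname{Cov}(\eta_i^0)\succ0\quad\text{in probability}.$$
As $\mathbb P(d_k<1)\to1$, this contradicts (12). ∎

Part (i) lies outside the reach of the approach in [1], [2], which goes through the convergence of the parameters. By Proposition 2, under nonzero i.i.d. noise the error can vanish only if the parameters are unbounded in mean square.

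## V. Implementation details and case study

### A. Practical considerations

For a given $A^\star$, condition (4) is a linear matrix inequality. An observer who does not know $A^\star$ can avoid the obstruction altogether. Call *augmented* the variant of Algorithm 1 in which every $\varphi_i$ is replaced by $\varphi$, so that $A$ need not be hollow.

Lemma 1 then holds, with the same proof, for every matrix $B$, and $B=-L^{-\top}$, $\lambda=0$ satisfy (4). The proofs of Propositions 1 and 2 are unchanged. Hence, for small $\delta$, **the augmented scheme satisfies Theorems 1(i) and 2(i) for every $A^\star$ with $L$ invertible and every $\mathcal N$**.

The same mechanism handles active local constraints. The next result does not use Standing Assumption 3.

**Proposition 4.** Let $\mathcal X$ be compact and $\sup_k\mathbb E\|\eta^k\|^2<\infty$. Let agent $i$ minimize
$$\tfrac12x_i^\top H_{ii}x_i+x_i^\top\Big(\sum_{j\ne i}H_{ij}x_j+\ell_i\Big)$$
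over $\mathcal X_i$, where $H_{ii}\succ0$, and let $x^\star$ be an equilibrium.

(i) If $H+H^\top\succeq0$, the augmented scheme satisfies $\frac1K\sum_{k<K}\mathbb E\|f(x^k)-x^k\|^2=O(K^{-1/2})$.

(ii) If $H_{ij}=-H_{ji}^\top$ for $i\ne j$, Algorithm 1 satisfies $\frac1K\sum_{k<K}\mathbb E\|f(x^k)-x^\star\|^2=O(K^{-1/2})$. □

*Proof.* Let $Q$ be the block diagonal part of $H$. Adding the optimality conditions for $f(x)$ and for $x^\star$ gives $(He+Qr)^\top(e+r)\le0$, as in projection-contraction methods [13]. This can be rearranged in two ways:
$$-r^\top(H+Q)e\ge e^\top He+r^\top Qr,$$
$$-r^\top(H-Q)e\ge e^\top(H-Q)e+(e+r)^\top Q(e+r).$$
Apply (3) with $B=-(H+Q)$ in (i), and with the hollow, skew-symmetric matrix $B=Q-H$ in (ii). The right-hand side of (3) is $O(\sqrt K)$ by Lemma 1, and $\gamma$ is bounded away from zero on $\mathcal X$. ∎

### B. Case study: Charging of electric vehicles

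In the charging game of [1, §V-B], vehicle $i$ has quadratic degradation coefficient $q_i>0$, and the price has slope $a>0$ in the average demand. With the constraints removed,
$$H=\Big(\operatorname{diag}\big(2q_i+\tfrac aN\big)+\tfrac aN\mathbf 1\mathbf 1^\top\Big)\otimes I\succ0,\qquad A^\star_{ij}=-\frac{a}{2(Nq_i+a)}I\quad(i\ne j).$$
The whole fleet supports a potential subgame, with $\Phi(w)=\frac12w^\top Hw$. It can therefore cause damage of order $V$.

No smaller group can. If vehicle $i$ is truthful, then $A^\star_{ij}W_j\subseteq W_i=\{0\}$ forces $W_j=\{0\}$ for every $j$. Thus **one truthful vehicle lowers the worst-case damage from $V$ to $\sqrt V$**, even if all the others collude and the operator does not know which one is truthful. If the local constraints are restored, without the shared capacity constraint, Proposition 4(i) applies even when every vehicle is noisy.

## VI. Conclusion

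For games with nearly affine BRs, we have determined how the error of a fixed-gain observer grows with the energy of unbiased noise. The growth is of square-root order unless the noisy agents support a convex potential subgame, in which case it can be linear. In the first case the observer needs neither growing batches nor a decaying gain.

The convergence established here is in time average, and the rates are sharp for this scheme rather than among all observers. The linear lower bound uses a particular initialization and faint noise spread over many iterations. At a fixed noise level, we have proved an error floor only in the setting of Theorem 2(iii). Which other potential subgames produce one remains open.
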